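# THE APPROXIMABILITY OF PORTFOLIO SELECTION WITH CAPS ON VOLATILITY SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well sensitivity-controlled portfolios can be computed in polynomial time. An investor who may hold cash maximizes the expected excess return of a long-only portfolio of $n$ assets, subject to a variance limit, packing constraints and a cap on the sensitivity of the variance to each volatility. We require the caps to hold under all simultaneous volatility shocks of relative size at most $\delta\le1$. The case $\delta=0$ gives the derivative constraints used in the literature. For equal caps, $\delta>0$ and any covariance matrix, semidefinite programming followed by a contraction yields a feasible portfolio within a factor $O(\log n/\sqrt\delta)$ of the optimum. For every fixed $\delta>0$ this factor is optimal up to an absolute constant, unless P = NP. For $\delta=0$ and equal caps, the same algorithm has ratio $O(\log n)$ when correlations are nonnegative, where $(\log n)^{1-\varepsilon}$ is NP-hard. With arbitrary correlations even $n^{1/2-\varepsilon}$ is NP-hard. Finally, we treat the trade-off objective of Bai, Wei and Li on the simplex, for nonnegative correlations, polynomially bounded volatility ratios and a trade-off factor that is not too small. Its approximation threshold is $(\log n)^{2}$, up to an arbitrarily small loss in the exponent.

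## 1. Introduction

The mean-variance model of Markowitz [19] takes expected returns and covariances as known. In practice they are estimated, and the errors can change the optimal portfolio considerably [6]. Robust optimization answers this by optimizing against the worst parameters in a given set [13].

A second answer is to limit the influence of each parameter directly. Zhu et al. [22] bounded the marginal risk of every asset, and Cui et al. [7] bounded the derivative of the variance with respect to every volatility. Li and Bai [17] and Bai, Wei and Li [3] moved such quantities into the objective. The experiments in [3] show what the derivatives are meant to achieve: portfolios are judged by a stress test in which several volatilities rise by 30% at once.

These models are non-convex quadratic programs. They have been solved by branch-and-bound [7, 22] and branch-and-cut [9], which have no polynomial time bound, and by an accelerated gradient method [3], which seeks a stationary point. The recent convex model of Freitas Paulo da Costa et al. [12] steers risk contributions toward a budget but does not cap them. General approximation theory does not apply either. Semidefinite relaxation has a logarithmic ratio for convex quadratic constraints [20], but in general it has no data-independent ratio when several constraints are indefinite [15], and here all $n$ sensitivity constraints may be indefinite. We know of no earlier polynomial-time algorithm with a polylogarithmic guarantee for these constraints.

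In this paper, we ask how much return an efficient algorithm can secure while meeting the caps exactly. Besides the derivative constraints, we introduce their stress-test version, in which the caps must hold for all volatility shocks of relative size at most $\delta$. For equal caps our results are as follows, where $\varepsilon>0$ is arbitrary.

| Shock size | Correlations | Polynomial-time ratio | NP-hard ratio |
|---|---|---|---|
| fixed $\delta\in(0,1]$ | arbitrary | $100(\log n+2)/\sqrt\delta$ | $\log n/(150\sqrt\delta)$ |
| $\delta=n^{-a}$, $0<a\le1$ | arbitrary | $O(n^{a/2}\log n)$ | $n^{a/2-\varepsilon}$ |
| $\delta=0$ | nonnegative | $O(\log n)$ | $(\log n)^{1-\varepsilon}$ |
| $\delta=0$ | arbitrary | $O(\sqrt n)$ for basic instances | $n^{1/2-\varepsilon}$ |

Basic instances have nonnegative expected returns and no constraints other than the caps and $x\ge0$. All the lower bounds hold for them.

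The first row is our main result. One algorithm, which does not need to know $\delta$, gives the first three upper bounds, and it also handles unequal caps. The last row shows that derivatives are much harder to control than finite shocks. In the worst case, no efficient method improves by a polynomial factor on scaling down the tangency portfolio.

Our model allows cash and caps every asset symmetrically. It does not cover positive lower bounds on holdings, or full investment together with a return target, which [3, 7] allow. Full investment alone is treated in Section 6, for the objective of [3].

Several tools come from elsewhere. Selecting a submatrix by Pietsch factorization is a technique of Kashin, Bourgain and Tzafriri, which we take from Tropp [21]. Our contraction is similar in spirit to the iterative truncation of Lyubarskii and Vershynin [18]. Lemma 5.2 is a hardness result of the maximum feasible subsystem type [2], and geometrically growing groups are a familiar source of logarithmic gaps [8].

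Section 2 collects notation and known results. Section 3 formulates the model and studies its feasible portfolios. Section 4 presents the algorithm and its guarantee, and Section 5 proves the lower bounds. Section 6 deals with the trade-off model, and Section 7 concludes.

## 2. Preliminaries

In this section, we fix the notation and state the published results that we use.

Vectors are columns, $\mathbf 1$ is the all-ones vector, $\circ$ is the entrywise product and $\log$ has base 2. The vector $x_T$ agrees with $x$ on the index set $T$ and vanishes elsewhere. All input data are rational.

Let $\mu\in\mathbb R^n$ be the expected excess returns and $\Sigma\succeq0$ the covariance matrix, with volatilities $\sigma_i=\sqrt{\Sigma_{ii}}>0$. Put
$$q(x)=x^T\Sigma x,\qquad b_i(x)=x_i(\Sigma x)_i,\qquad A(x)=\operatorname{diag}(x)\,\Sigma\,\operatorname{diag}(x).$$
The risk contributions $b_i(x)$ add up to $q(x)$. Also, $\sqrt q$ is a seminorm and $q(\xi\circ x)=\xi^TA(x)\xi$.

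**Definition 2.1.** [3, 7] The sensitivity of $x$ to asset $i$ is the derivative of the variance with respect to $\sigma_i$ at fixed correlations, namely $S_i(x)=2b_i(x)/\sigma_i$.

**Lemma 2.2.** (Pietsch factorization; see [21, Theorems 2.2 and 3.1].) For every $A\succeq0$ there is a vector $p\ge0$ such that
$$A\preceq\operatorname{diag}(p),\qquad \sum_ip_i\le\frac\pi2\max_{\|\xi\|_\infty\le1}\xi^TA\xi .$$

A label cover instance is a bipartite multigraph $(U_1,U_2,E)$ with an alphabet and, for each edge $e=(u,v)$, a possibly partial map $\pi_e$ of the alphabet to itself. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value is the largest fraction of edges satisfied by a labeling. Edge weights, if present, can be rounded to multiplicities.

**Lemma 2.3.** [10, Corollary 1.4] For every constant $c>0$, it is NP-hard to decide whether a label cover instance of size $m$, with alphabet size at most $m$, has value $1$ or value at most $(\log m)^{-c}$.

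We write $\alpha(G)$ for the independence number of a graph $G$.

**Lemma 2.4.** [5] For every $\varepsilon>0$ and every sufficiently large constant $d$, it is NP-hard to estimate $\alpha(G)$ within a factor $d^{1-\varepsilon}$ on graphs of maximum degree at most $d$.

**Lemma 2.5.** ([1]; see [16, Theorem 3.9].) Suppose that the nontrivial normalized eigenvalues of a regular graph have absolute value at most $\lambda$. A random walk with $t$ steps and a uniform start stays inside a given vertex set of density $\beta>6\lambda$ with probability between $\beta(\beta-2\lambda)^t$ and $\beta(\beta+2\lambda)^t$.

For every fixed $\lambda>0$, such graphs of constant degree can be built in polynomial time on any number of vertices (see [11]).

## 3. The stress-test model and its feasible portfolios

In this section, we first formulate the model. Then we derive the properties of feasible portfolios on which the algorithm rests.

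### 3.1. The model

Let $s_1,\dots,s_n>0$ be the caps, and write
$$D=\operatorname{diag}(s),\quad s(T)=\sum_{i\in T}s_i,\quad \bar s=\sum_{i=1}^ns_i,\quad \kappa=\frac{\bar s}{s_{\min}},\quad L=1+\lceil\log\kappa\rceil .$$
For equal caps $\kappa=n$. We use the dual norms $\|y\|_s^2=\sum_is_iy_i^2$ and $\|y\|_*^2=\sum_iy_i^2/s_i$.

Let $X=\{x\ge0: Cx\le\mathbf 1\}$, where $C$ has nonnegative entries. This covers a budget $\mathbf 1^Tx\le1$, position limits and sector limits. For $\theta\in[0,1]^n$ and $c>0$,
$$x\in X\ \Rightarrow\ \theta\circ x\in X,\qquad A(x)\preceq cD\ \Rightarrow\ A(\theta\circ x)\preceq cD. \tag{1}$$

If every $\sigma_i$ changes to $(1+\xi_i)\sigma_i$ at fixed correlations, the variance changes by
$$q(x+\xi\circ x)-q(x)=2\xi^Tb(x)+\xi^TA(x)\xi. \tag{2}$$
For $\delta\in(0,1]$ and a variance limit $V>0$, we consider
$$
\begin{aligned}
\max\quad&\mu^Tx\\
\text{s.t.}\quad&x\in X,\qquad q(x)\le V,\\
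&q(x+\xi\circ x)-q(x)\le2\sum_is_i|\xi_i|\quad\text{for all }\|\xi\|_\infty\le\delta .
\end{aligned}\tag{P$_\delta$}
$$
In $(\mathrm P_0)$ the last constraint is replaced by its limit as $\delta\to0$, which is $|b_i(x)|\le s_i$ for all $i$. This is the sensitivity constraint $|S_i(x)|\le2s_i/\sigma_i$ of [3, 7].

We denote the optimal value by $\mathrm{OPT}_\delta$. The feasible set shrinks as $\delta$ grows from $0$ to $1$. Every feasible point has $q(x)=\sum_ib_i(x)\le\bar s$, so we assume $V\le\bar s$ without loss of generality.

### 3.2. Stable portfolios

**Definition 3.1.** Let $K\ge1$. A portfolio $z$ is *$K$-stable* if $q(\xi\circ z)\le Ks(T)$ for every set $T$ and every $\xi\in[-1,1]^n$ that vanishes outside $T$.

**Lemma 3.2.** If $\delta>0$, every feasible point of $(\mathrm P_\delta)$ is $(2/\delta)$-stable. If all correlations are nonnegative, every feasible point of $(\mathrm P_0)$ is $1$-stable.

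*Proof.* Let $z$ be feasible, and take $T$ and $\xi$ as in Definition 3.1. Adding the constraints for the shocks $\delta\xi$ and $-\delta\xi$, we get $2\delta^2\xi^TA(z)\xi\le4\delta s(T)$ from (2). In the second case $A(z)$ has nonnegative entries, so $\xi^TA(z)\xi\le\sum_{i\in T}b_i(z)\le s(T)$. □

The algorithm replaces stability by the convex condition $A(x)\preceq D$. The next lemma compares the two.

**Lemma 3.3.** Let $z$ be $K$-stable.

(a) $A(z)\preceq4KL\,D$.

(b) Every nonempty set $T$ has a subset $T'$ with $s(T')\ge s(T)/2$ and $A(z_{T'})\preceq4KD$.

*Proof.* (a) Let $\|\xi\|_s=1$. Let $\xi^t$ have entries $\operatorname{sign}(\xi_i)$ where $|\xi_i|>t$ and zero elsewhere, and put $\psi(t)=s(\{i:|\xi_i|>t\})$. Then $\xi=\int_0^\infty\xi^t\,dt$ and $\int_0^\infty t\psi(t)\,dt=1/2$. Moreover $\psi\le\bar s$, and $\psi(t)=0$ for $t\ge s_{\min}^{-1/2}$. We use stability, split the integral at $\bar s^{-1/2}$ and apply the Cauchy–Schwarz inequality:
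$$\sqrt{q(\xi\circ z)}\le\sqrt K\int_0^\infty\!\sqrt{\psi(t)}\,dt\le\sqrt K\Big[1+\Big(\frac12\int_{\bar s^{-1/2}}^{s_{\min}^{-1/2}}\frac{dt}t\Big)^{1/2}\Big]=\sqrt K\Big(1+\frac{\sqrt{\ln\kappa}}2\Big).$$
The right side is at most $2\sqrt{KL}$.

(b) Apply Lemma 2.2 to the principal submatrix of $A(z)$ on $T$. It gives $p$ with $\sum_{i\in T}p_i\le2Ks(T)$. The set $T'=\{i\in T:p_i\le4Ks_i\}$ satisfies the matrix inequality, and $4Ks(T\setminus T')\le2Ks(T)$. □

## 4. The approximation algorithm

In this section, we first describe the algorithm. Then we prove that its output is feasible and bound its return from below.

Let $\mu^+$ be the positive part of $\mu$, and let
$$\mathcal W=\{V\}\cup\{4^{-k}V:\ k=1,2,\dots,\ \ 4^{-k}V\ge s_{\min}\}.$$
This set has at most $L$ elements. For $W\in\mathcal W$, consider
$$\max\ f_W(x):=\mu^Tx-\frac{\sqrt W}8\,\|\mu^+\circ x\|_*\quad\text{s.t.}\quad x\in X,\quad q(x)\le W,\quad A(x)\preceq D. \tag{SDP$_W$}$$
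The last constraint says that $\Sigma^{1/2}\operatorname{diag}(x)D^{-1/2}$ has spectral norm at most one. Hence this is a convex, semidefinite representable problem. The penalty in $f_W$ discourages drawing the return from a few assets, and it pays for the loss in Step 2 below.

**Algorithm 4.1.**

**Step 0.** Input $\mu,\Sigma,s,V$ and $X$.

**Step 1.** Solve $(\mathrm{SDP}_W)$ for every $W\in\mathcal W$. Let $F$ be the largest optimal value, attained by $W$ and $x$.

**Step 2.** Starting from $\mathbf 1$, iterate the map
$$\Gamma(\theta)_i=\max\Big\{0,\ 1-\frac{|(A(x)\theta)_i|}{9s_i}\Big\},\qquad i=1,\dots,n,$$
to its fixed point $\theta$.

**Step 3.** Output $\hat x=\frac12\,\theta\circ x$.

**Lemma 4.1.** The map $\Gamma$ is a contraction with factor $1/9$ in $\|\cdot\|_s$. The output $\hat x$ is feasible for $(\mathrm P_\delta)$ for every $\delta\in[0,1]$, and $\mu^T\hat x\ge F/2$.

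*Proof.* Write $A=A(x)$. The matrix $D^{-1}A$ is self-adjoint in the inner product of $\|\cdot\|_s$ and has spectrum in $[0,1]$. Hence, for all $\xi$,
$$\|D^{-1}A\xi\|_s^2\le\xi^TA\xi\le\|\xi\|_s^2. \tag{3}$$
The function $t\mapsto\max\{0,1-|t|/9\}$ is $\frac19$-Lipschitz, so $\Gamma$ is a contraction. Its fixed point $\theta$ lies in $[0,1]^n$.

Put $y=\theta\circ x$ and $\eta=\|\mathbf 1-\theta\|_s$. By the fixed point equation, (3) and the triangle inequality,
$$9\eta\le\|D^{-1}A\theta\|_s\le\sqrt{q(y)}\le\sqrt{q(x)}+\sqrt{q((\mathbf 1-\theta)\circ x)}\le\sqrt W+\eta .$$
Thus $\eta\le\sqrt W/8$ and $q(\hat x)\le\frac{81}{256}V$. Furthermore,
$$\mu^Ty\ge\mu^Tx-\sum_i\mu_i^+x_i(1-\theta_i)\ge\mu^Tx-\eta\|\mu^+\circ x\|_*\ge F .$$

It remains to check the caps. With $t_i=|(A\theta)_i|/s_i$, we have
$$|b_i(y)|=\theta_i|(A\theta)_i|=s_it_i\max\{0,1-t_i/9\}\le\tfrac94s_i .$$
So $|b_i(\hat x)|\le\frac9{16}s_i$. By (1), $\hat x\in X$ and $A(\hat x)\preceq D/4$. For $\|\xi\|_\infty\le1$, the change (2) at $\hat x$ is therefore at most $(\frac98+\frac14)\sum_is_i|\xi_i|\le2\sum_is_i|\xi_i|$. □

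To bound $F$, we start with a group of assets whose returns are nearly proportional to their caps.

**Lemma 4.2.** Let $z\in X$ be $K$-stable, let $r>0$, and let $T$ be a nonempty set on which $rs_i<\mu_iz_i\le2rs_i$. Then
$$F\ge\frac r{8\sqrt K}\min\big\{s(T),\sqrt{Vs(T)}\big\}.$$

*Proof.* Take $T'$ from Lemma 3.3(b), and put
$$s'=s(T'),\qquad\gamma=\min\{1,\sqrt{V/s'}\},\qquad x=\frac{\gamma\, z_{T'}}{2\sqrt K}.$$
Then $x\in X$ and $A(x)\preceq\gamma^2D$. Hence $q(x)=\mathbf 1_{T'}^TA(x)\mathbf 1_{T'}\le\gamma^2s'=\min\{s',V\}$. Since $s'\ge s_{\min}$, some $W\in\mathcal W$ satisfies $\gamma^2s'\le W\le4\gamma^2s'$, and $x$ is feasible for $(\mathrm{SDP}_W)$. We have
$$\mu^Tx\ge\frac{\gamma rs'}{2\sqrt K},\qquad\frac{\sqrt W}8\|\mu^+\circ x\|_*\le\frac{2\gamma\sqrt{s'}}8\cdot\frac{\gamma r\sqrt{s'}}{\sqrt K}\le\frac{\gamma rs'}{4\sqrt K}.$$
So $F\ge\gamma rs'/(4\sqrt K)$. The claim follows because $\gamma s'=\min\{s',\sqrt{Vs'}\}$ and $s'\ge s(T)/2$. □

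One group need not suffice, since a portfolio may meet the variance limit only through hedges between groups. The second case of the next proof keeps those hedges.

**Lemma 4.3.** If $z\in X$ is $K$-stable and $q(z)\le V$, then $F\ge\mu^Tz/(32L\sqrt K)$.

*Proof.* Since $F\ge0$, we may assume $\rho:=\mu^Tz>0$. For $j=0,1,2,\dots$, put
$$r_j=\frac{2^j\rho}{\sqrt{V\bar s}},\qquad T_j=\{i:r_js_i<\mu_iz_i\le2r_js_i\},\qquad\omega_j=r_j\min\Big\{s(T_j),\sqrt{Vs(T_j)}\Big\}.$$
If some $\omega_j\ge\rho/(4L)$, Lemma 4.2 proves the claim. So suppose that $\omega_j<\rho/(4L)$ for all $j$.

A nonempty $T_j$ has $\omega_j\ge2^j\rho/\kappa$, because $s(T_j)\ge s_{\min}$ and $V\le\bar s$. Hence $2^j<\kappa$, and at most $L$ of the sets $T_j$ are nonempty.

Let $U$ be the union of the sets $T_j$ with $s(T_j)\le V$, and let $z'=z-z_U$. Each such set contributes at most $2r_js(T_j)=2\omega_j$ to the return, so $\mu^Tz'\ge\rho/2$. Since $s(U)\le LV$, stability gives
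$$\sqrt{q(z')}\le\sqrt V+\sqrt{KLV}\le2\sqrt{KLV}.$$
An index outside all the $T_j$ has $\mu_i^+z_i\le r_0s_i$. Therefore
$$V\|\mu^+\circ z'\|_*^2\le Vr_0^2\bar s+\sum_{j:\,s(T_j)>V}4\omega_j^2\le\rho^2+\frac{\rho^2}{4L}\le4\rho^2 .$$
By the variance bound, Lemma 3.3(a) and (1), the point $x=z'/(2\sqrt{KL})$ is feasible for $(\mathrm{SDP}_V)$. Finally,
$$f_V(x)\ge\frac{\rho/2-\rho/4}{2\sqrt{KL}}\ge\frac\rho{32L\sqrt K}.\qquad\square$$

**Theorem 4.4.** Algorithm 4.1 can be run in polynomial time so that its output $\hat x$ is feasible for $(\mathrm P_\delta)$ for all $\delta\in[0,1]$ and has the following properties.

(a) For every covariance matrix and every $\delta\in(0,1]$,
$$\mu^T\hat x\ge\frac{\sqrt\delta}{100L}\,\mathrm{OPT}_\delta .$$

(b) If all correlations are nonnegative, then $\mu^T\hat x\ge\mathrm{OPT}_0/(100L)$.

*Proof.* With exact computation, Lemmas 3.2, 4.1 and 4.3 give both bounds with $64\sqrt2<91$ in place of $100$.

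We now account for finite precision. If $\mu\le0$, we output $0$. Otherwise a small multiple of a unit vector shows that $\mathrm{OPT}_1\ge2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. By Lemma 4.3, $F\ge2^{-\mathrm{poly}}$ as well.

The feasible set of $(\mathrm{SDP}_W)$ lies in the box $0\le x_i\le\sqrt{s_i}/\sigma_i$ and contains a cube of side $2^{-\mathrm{poly}}$. So the ellipsoid method [14] finds in polynomial time a feasible pair $W,x$ with $f_W(x)\ge0.99F$.

The iterates of Step 2 are rational, lie in $[0,1]^n$ and converge geometrically. Thus $\hat x\in X$ and $A(\hat x)\preceq D/4$ hold for every iterate. After polynomially many iterations we also have $q(\hat x)\le V$, $|b_i(\hat x)|\le\frac78s_i$ and $\mu^T\hat x\ge0.49F$. These bounds give feasibility by (2), and they give (a) and (b). □

## 5. Lower bounds

In this section, we first show that Theorem 4.4(a) is optimal. Then we turn to small shocks and to the derivative constraints.

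We call an instance *basic* if $s=\mathbf 1$, $X=\mathbb R^n_+$, $V=n$ and $\mu\ge0$. Its variance limit is redundant. The following lemma lets us use larger caps in the reductions.

**Lemma 5.1.** Consider an instance with integer caps, $X=\mathbb R^n_+$, $V=\bar s$ and $\mu\ge0$. Replace each asset $i$ by $s_i$ identical copies with cap $1$. The result is a basic instance with $\bar s$ assets and the same $\mathrm{OPT}_\delta$ for every $\delta\in[0,1]$.

*Proof.* Split each holding of a feasible portfolio equally among its copies. Shocks to the copies then act like their average $\bar\xi_i$, and $s_i|\bar\xi_i|$ is at most the sum of their absolute values. So the split portfolio is feasible. Conversely, merge the copies of a feasible portfolio and use shocks that are equal on each group. For $\delta=0$, risk contributions are divided by $s_i$ under splitting and are added under merging. □

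### 5.1. Shocks of fixed size

**Lemma 5.2.** Fix $c>0$. Let integer linear forms $\varphi_1,\dots,\varphi_N$ on $\mathbb R^P$ be given, together with an integer $Q$, written in unary, that bounds $N$, $P$ and the sum of the absolute values of all coefficients. It is NP-hard to distinguish the following cases.

*Yes:* some $h\in\{0,1\}^P$ has $\varphi_k(h)=1$ for at least $N/2$ indices $k$.

*No:* every $h\in\mathbb R^P_+$ has $\varphi_k(h)>0$ for at most $N(\log Q)^{-c}$ indices $k$.

*Proof.* Take a label cover instance of size $m$ whose value is $1$ or at most $\gamma=(\log m)^{-2c-2}$, as in Lemma 2.3. Identify its $R$ labels with distinct nonzero vectors of $\mathbb F_2^d$, where $2^d\le2R$.

For $\zeta\in\mathbb F_2^d$, say that $(e,\zeta)$ *rejects* the label $i$ if $\pi_e(i)$ is undefined or $\langle\zeta,\pi_e(i)\rangle=1$. Use one variable $h_{u,i}$ for each $u\in U_1$ and each label $i$. For each edge $e=(u,v)$ and each $\zeta$, define
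$$\varphi_{e,\zeta}(h)=\sum_ih_{u,i}-R\sum_{e'=(u',v)}\ \sum_{i\text{ rejected by }(e',\zeta)}h_{u',i},$$
where $e'$ runs over all edges at $v$. We can take $Q$ polynomial in $m$.

Suppose that a labeling satisfies all edges, and let $h$ be its indicator vector. Then $\varphi_{e,\zeta}(h)=1$ whenever $\zeta$ is orthogonal to the label of $v$. This holds for half of all $\zeta$.

Suppose now that the value is at most $\gamma$, and let $h\ge0$. Give each $u$ a label $i_u$ that attains $M_u=\max_ih_{u,i}$. Let $d_v$ be the degree of $v$, and let $m_v$ be the largest number of edges $e=(u,v)$ at $v$ with a common projected label $\pi_e(i_u)$. Then $\sum_vm_v\le\gamma|E|$.

Order the edges at $v$ by nonincreasing $M_u$, and let $e=(u,v)$ be the $p$-th one. If $(e',\zeta)$ rejects $i_{u'}$ for one of the first $p$ edges $e'=(u',v)$, then $\varphi_{e,\zeta}(h)\le RM_u-RM_{u'}\le0$. So $\varphi_{e,\zeta}(h)>0$ requires the projected labels of these $p$ edges to be defined and orthogonal to $\zeta$. When they are defined, their span has at least $p/m_v$ elements. The fraction of $\zeta$ with $\varphi_{e,\zeta}(h)>0$ is thus at most $\min\{1,m_v/p\}\le\sqrt{m_v/p}$.

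By the Cauchy–Schwarz inequality, the fraction of positive forms is at most
$$\frac1{|E|}\sum_v\sum_{p=1}^{d_v}\sqrt{\frac{m_v}p}\le\frac2{|E|}\sum_v\sqrt{m_vd_v}\le2\sqrt\gamma .$$
For large $m$ this is at most $(\log Q)^{-c}$. □

**Theorem 5.3.** Fix $a\ge0$, and let $\delta=\delta(n)$ be computable in polynomial time with $(\log n)^{-a}\le\delta\le1$ for all large $n$. It is NP-hard to approximate $\mathrm{OPT}_\delta$ on basic instances within the factor $\log n/(150\sqrt\delta)$. In particular, this holds for every fixed rational $\delta\in(0,1]$.

*Proof.* Take forms from Lemma 5.2 with $c=a+2$, discard the variables that do not occur, and assume that $Q$ is large. Put $n=Q^6$, $J=\lfloor\log Q\rfloor$ and $H=\lceil2Q^4/\delta\rceil$. We use two kinds of assets.

- For $1\le k\le N$ and $1\le j\le J$, there is an asset with holding $y_{kj}$, expected return $2^{-j}$ and cap $4^j$.
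- For $1\le p\le P$, there is a hedging asset with holding $h_p$, expected return $0$ and cap $H$.

The covariance matrix is defined by
$$q=\sum_{k=1}^Nr_k^2,\qquad r_k=\sum_{j=1}^Jy_{kj}-\varphi_k(h).$$
The caps add up to less than $n$. We add one independent asset with zero expected return, whose cap brings the total to $n$. It plays no further role. By Lemma 5.1, it suffices to analyze this instance.

*No case.* Take a feasible portfolio. Consider $k$ with $\varphi_k(h)\le0$ and $Y_k:=\sum_jy_{kj}>0$. Then $r_k\ge Y_k$, and the cap $y_{kj}r_k\le4^j$ gives
$$\sum_j2^{-j}y_{kj}\le\sum_j\min\{Y_k/2^j,\ 2^j/Y_k\}\le4 .$$
For every $k$, Lemma 3.2 applied to a single asset gives $y_{kj}\le2^j\sqrt{2/\delta}$. Hence, for large $Q$,
$$\mathrm{OPT}_\delta\le4N+N(\log Q)^{-a-2}J\sqrt{2/\delta}\le5N .$$

*Yes case.* Let $h^0$ be the given $0$–$1$ vector, and call $k$ good if $\varphi_k(h^0)=1$. Put $y_{kj}=2^j/(2\sqrt\delta)$ for good $k$ and $y_{kj}=0$ otherwise. Put $h=Yh^0$, where
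$$Y=\sum_{j=1}^J\frac{2^j}{2\sqrt\delta}\le\frac Q{\sqrt\delta}.$$
Then $r_k=0$ for good $k$, and $\|r\|_2\le YQ$.

Consider shocks $\xi'$ to the first kind of assets and $\xi''$ to the second, all of size at most $\delta$. They change $r$ by vectors $\Delta'$ and $\Delta''$. Since $\Delta'$ is supported on the good indices, $r^T\Delta'=0$. For each $k$,
$$\Big(\sum_j2^j|\xi'_{kj}|\Big)^2\le2\sum_j2^j|\xi'_{kj}|\sum_{i\le j}2^i\delta\le4\delta\sum_j4^j|\xi'_{kj}| .$$
Therefore $\|\Delta'\|_2^2\le\sum_{k,j}4^j|\xi'_{kj}|$. Also $\|\Delta''\|_2\le YQ\|\xi''\|_\infty$. So the variance rises by at most
$$2r^T\Delta''+2\|\Delta'\|_2^2+2\|\Delta''\|_2^2\le2\sum_{k,j}4^j|\xi'_{kj}|+4Y^2Q^2\|\xi''\|_1 .$$
Since $4Y^2Q^2\le2H$, the portfolio is feasible. Its return is at least $NJ/(4\sqrt\delta)$.

The two cases differ by the factor $J/(20\sqrt\delta)$, and $J\ge(\log n)/7$ for large $Q$. □

### 5.2. Small shocks and derivative constraints

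When $\delta$ is small, an asset with a small cap can be held in large quantity, but only if it is hedged. Chains of such conditions can encode a decision problem.

**Theorem 5.4.** Fix $a\in(0,1]$ and $\varepsilon\in(0,a/2)$, and let $0\le\delta\le n^{-a}$. It is NP-hard to approximate $\mathrm{OPT}_\delta$ on basic instances within $n^{a/2-\varepsilon}$. In particular, it is NP-hard to approximate $\mathrm{OPT}_0$ within $n^{1/2-\varepsilon}$.

*Proof.* Let $G$ have $N\ge2$ vertices, and let $1\le k\le N$. We reduce from deciding whether $\alpha(G)\ge k$.

The holdings $x_0$, $y_v$ and $p_v$ have cap $1$, and the holdings $t$ and $g_v$ have cap $H$, where $v$ runs over the vertices. The integer $H$ is chosen below. The expected return is $x_0$. With $\Lambda=16N^4$, the variance is
$$q=r_0^2+\sum_vr_v^2+\Lambda\sum_v(p_v+g_v-t)^2,$$
where
$$r_0=x_0-\sum_vy_v+(k-\tfrac12)t,\qquad r_v=y_v-\ell_v,\qquad\ell_v=p_v-\sum_{u\sim v}p_u .$$
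The risk contributions of $x_0$, $y_v$ and $p_v$ are, respectively,
$$x_0r_0,\qquad y_v(r_v-r_0),\qquad p_v\Big(\Lambda(p_v+g_v-t)-r_v+\sum_{u\sim v}r_u\Big). \tag{4}$$
After Lemma 5.1 is applied, the number $n$ of assets satisfies $H\le n\le4NH$.

Suppose that $\alpha(G)\le k-1$, and take a feasible portfolio with $x_0\ge1$. The first cap in (4) gives $r_0\le1$. The second then gives $y_v\le\ell_v^++2$. Let $M=\max_vp_v$. The vertices with $\ell_v>0$ form an independent set, so
$$x_0\le1+2N+(k-1)M-(k-\tfrac12)t. \tag{5}$$
If $M<2$, this is at most $5N$. If $M\ge2$, then $|r_v|\le NM$ for all $v$. The third cap in (4), at a vertex with $p_v=M$, gives $\Lambda(M-t)\le1+N^2M\le2N^2M$. Hence $t\ge(1-\frac1{4N})M$, and (5) gives $x_0\le1+2N$. In all cases $\mathrm{OPT}_\delta\le5N$.

Suppose now that $I$ is an independent set of size $k$. For $M>0$, put $p=y=M\mathbf 1_I$ and
$$t=\Big(1+\frac1{4N}\Big)M,\qquad x_0=kM-(k-\tfrac12)t\ge\frac M4 .$$
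Then $r_0=0$, $r_v=0$ on $I$, and $0\le r_v\le NM$ elsewhere. Put
$$g_v=t-M-\Lambda^{-1}\sum_{u\sim v}r_u\ge0\quad\text{for }v\in I,$$
and $g_v=0$ otherwise. All the contributions in (4) now vanish, and all holdings are at most $2M$.

Let $Q=4\sum_{i,j}|\Sigma_{ij}|$, computed before splitting. It is polynomial in $N$ and does not depend on $H$. The absolute values of the entries of $A(x)$ add up to at most $QM^2$. By (2), a shock raises the variance by at most
$$2QM^2\sum_{i:\text{ cap }H}|\xi_i|+\delta QM^2\|\xi\|_1 .$$
Choose $M^2=n^a/(6NQ)$. Then $\delta QM^2\le2$ and $3QM^2\le2H$, so the portfolio is feasible. This includes $\delta=0$, since $|b_i|\le QM^2\le H$ for the assets with cap $H$.

The two cases differ by at least $M/(20N)=n^{a/2}/(20N\sqrt{6NQ})$. This exceeds $n^{a/2-\varepsilon}$ when $H$ is a sufficiently large fixed power of $N$. □

The exponent $1/2$ cannot be increased for basic instances of $(\mathrm P_0)$ with $\mu\ne0$. Let $x^*$ minimize $q$ on $\{x\ge0:\mu^Tx=1\}$, which is a convex quadratic program. The optimality conditions give $b_i(x^*)=q(x^*)\mu_ix_i^*\in[0,q(x^*)]$. If $q(x^*)=0$, the problem is unbounded. Otherwise the scaled tangency portfolio $x^*/\sqrt{q(x^*)}$ is feasible. Its ratio is at most $\sqrt n$, because every feasible $z$ has $q(z)\le n$ and hence $\mu^Tz\le\sqrt{n/q(x^*)}$.

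### 5.3. Nonnegative correlations

**Theorem 5.5.** For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}_0$ within $(\log n)^{1-\varepsilon}$ on basic instances with nonnegative correlations.

*Proof.* We first encode a colored graph as a market. Let $G^*$ have $N^*$ vertices, adjacency matrix $B$, maximum degree at most $\Delta\ge1$, and a proper coloring $\chi$ with colors $1,\dots,J$. Put
$$R=\Delta J^2,\qquad\Sigma=I+B/\Delta,\qquad s_v=R^{2\chi(v)},\qquad\mu_v=R^{-\chi(v)}. \tag{6}$$
The matrix $\Sigma$ is positive semidefinite and has nonnegative entries.

Write $w_v=\mu_vx_v$. If $w$ is the indicator of an independent set, then $x$ is feasible. Conversely, a feasible $x$ has $w_v\le1$. For an edge $uv$ with $\chi(u)<\chi(v)$, the cap of $u$ gives $w_uw_v\le\Delta/R=J^{-2}$. So $\{v:w_v>1/J\}$ is independent, and
$$\alpha(G^*)\le\mathrm{OPT}_0\le\alpha(G^*)+N^*/J\le2\alpha(G^*). \tag{7}$$
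Lemma 5.1 turns (6) into a basic instance with $n\le N^*R^{2J}$ assets.

We build $G^*$ from the derandomized graph product of [1]. Let $d$ be a large constant. Let $G$ have $N$ vertices and maximum degree at most $d$, and put $\beta=\alpha(G)/N\ge1/(d+1)$. On the same vertices, take a graph as in Lemma 2.5 with $\lambda=1/(7d+7)$ and constant degree $d'$. Let $\ell$ be the largest integer such that
$$J:=(2d+2)^\ell\le\log N/\log\log N .$$

There are $Z=N(d')^{\ell-1}$ walks with $\ell$ vertices in this auxiliary graph. The vertices of $G_\ell$ are the walks whose vertex set is independent in $G$. Two of them are adjacent if their union is not independent. The degree of $G_\ell$ is at most $\ell^2d(d')^{\ell}$. Its independence number is the largest number of walks contained in one independent set of $G$, so Lemma 2.5 gives
$$(\beta/2)^\ell Z\le\alpha(G_\ell)\le(2\beta)^\ell Z .$$
In particular, $J\alpha(G_\ell)\ge Z$.

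The vertices of $G^*$ are the pairs $(\omega,j)$, where $\omega$ is a vertex of $G_\ell$ and $j\in\{1,\dots,J\}$ is the color. Two pairs are adjacent if their colors differ and their walks are adjacent. In an independent set of $G^*$, the walks that occur with at least two colors are independent in $G_\ell$. Hence
$$J\alpha(G_\ell)\le\alpha(G^*)\le J\alpha(G_\ell)+Z\le2J\alpha(G_\ell).$$
Together with (7), this gives
$$(\beta/2)^\ell\le\frac{\mathrm{OPT}_0}{JZ}\le4(2\beta)^\ell. \tag{8}$$

We can take $\Delta=(\log N)^{O(1)}$. Then $R^{2J}$, and hence $n$, is polynomial in $N$. It follows that $(\log n)^{1-\varepsilon}\le J^{1-2\varepsilon/3}$ for large $N$. Taking $\ell$-th roots in (8), an estimate of $\mathrm{OPT}_0$ within this factor determines $\beta$ within $16(2d+2)^{1-2\varepsilon/3}$. For large $d$ this is below $d^{1-\varepsilon/2}$, and Lemma 2.4 applies. □

## 6. The trade-off model

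In this section, we apply the results to the objective of [3], with all assets controlled and with full investment as the only side constraint:
$$\min\ \Phi(x):=\tau q(x)+\max_iS_i(x)-\min_iS_i(x)\quad\text{s.t.}\quad\mathbf 1^Tx=1,\ x\ge0. \tag{TMV}$$
The input consists of $\tau$, the volatilities and the correlations. Let $\bar\sigma=\sum_i\sigma_i$ and $\kappa=\bar\sigma/\sigma_{\min}$.

**Theorem 6.1.** Suppose that all correlations are nonnegative and $\tau\ge4/\bar\sigma$.

(a) (TMV) can be approximated in polynomial time within $O(\log^2(2\kappa))$.

(b) For every $\varepsilon\in(0,1)$, it is NP-hard to approximate (TMV) within $(\log n)^{2-\varepsilon}$, even if $\tau=4/\bar\sigma$ and $\kappa\le n^2$.

*Proof.* Consider $(\mathrm P_0)$ with $\mu=\mathbf 1$, $s_i=\sigma_i/2$, $X=\mathbb R^n_+$ and $V=2/\tau\le\bar s$. For $x\ge0$ all $S_i(x)$ are nonnegative, and the caps say that $S_i(x)\le1$. So a feasible $x\ne0$ has $\Phi(x)\le3$, and by homogeneity
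$$\Phi(x/\mathbf 1^Tx)\le3(\mathbf 1^Tx)^{-2}. \tag{9}$$

Since $\sum_i\sigma_iS_i=2q$, we have $\min_iS_i\le2q/\bar\sigma\le\tau q/2$. Hence $\Phi\ge\tau q/2+\max_iS_i$. If $x^*$ solves (TMV) with value $\Phi^*$, then $\Phi^*>0$ and $x^*/\sqrt{\Phi^*}$ is feasible for $(\mathrm P_0)$. Together with (9), this gives
$$\mathrm{OPT}_0^{-2}\le\Phi^*\le3\,\mathrm{OPT}_0^{-2}. \tag{10}$$

(a) By Theorem 4.4(b), (9) and (10), the portfolio $\hat x/\mathbf 1^T\hat x$ has value at most $3(100L)^2\Phi^*$.

(b) In the market (6), replace each asset $v$ by $R^{\chi(v)}$ identical assets whose random return is $R^{\chi(v)}$ times that of $v$. Take $\tau=4/\bar\sigma$, so that $V=\bar s$ is redundant. Capital $w_v$ in this group gives exposure $R^{\chi(v)}w_v$ to $v$, and the caps of the group add up to $R^{2\chi(v)}/2$. As in Lemma 5.1, the value $\mathrm{OPT}_0$ in (10) therefore equals that of (6) divided by $\sqrt2$.

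The new market has $n=\sum_vR^{\chi(v)}$ assets, which is no more than in the proof of Theorem 5.5, and $\kappa\le\sum_vR^{2\chi(v)}\le n^2$. By (10), a ratio $(\log n)^{2-\varepsilon}$ for (TMV) gives a ratio $\sqrt3(\log n)^{1-\varepsilon/2}$ for the instances of Theorem 5.5, which is NP-hard. □

## 7. Conclusions

In this paper, we have studied long-only portfolio selection with cash, packing constraints and caps on volatility sensitivity. When equal caps must hold under shocks of a fixed size $\delta$, the best polynomial-time ratio over all covariance matrices is $\Theta(\log n/\sqrt\delta)$, unless P = NP. When only derivatives are capped, a logarithmic ratio remains available for nonnegative correlations, while hedging makes $n^{1/2-\varepsilon}$ NP-hard. In the worst case, the stress test is therefore much easier to approximate than the derivatives that stand in for it.

Our constants are not optimized, and we have not tested the algorithm numerically. Full investment combined with a return target remains open, as does the exact order of the threshold for nonnegative correlations.

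## REFERENCES

[1] N. Alon, U. Feige, A. Wigderson and D. Zuckerman, Derandomized graph products, *Computational Complexity*, 5 (1995), 60–75.

[2] E. Amaldi and V. Kann, The complexity and approximability of finding maximum feasible subsystems of linear relations, *Theoretical Computer Science*, 147 (1995), 181–210.

[3] Y. Q. Bai, Y. D. Wei and Q. Li, An optimal trade-off model for portfolio selection with sensitivity of parameters, *Journal of Industrial and Management Optimization*, 13 (2017).

[4] J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel Journal of Mathematics*, 57 (1987), 137–224.

[5] S. O. Chan, Approximation resistance from pairwise-independent subgroups, *Journal of the ACM*, 63 (2016), Article 27.

[6] V. K. Chopra and W. T. Ziemba, The effect of errors in means, variances, and covariances on optimal portfolio choice, *Journal of Portfolio Management*, 19 (1993), 6–11.

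[7] X. T. Cui, S. S. Zhu, D. Li and J. Sun, Mean–variance portfolio optimization with parameter sensitivity control, *Optimization Methods & Software*, 31 (2016), 755–774.

[8] E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour, Combination can be hard: Approximability of the unique coverage problem, *SIAM Journal on Computing*, 38 (2008), 1464–1483.

[9] Z. B. Deng, Y. Q. Bai, S. C. Fang, Y. Tian and W. X. Xing, A branch-and-cut approach to portfolio selection with marginal risk control in a linear conic programming framework, *Journal of Systems Science and Systems Engineering*, 22 (2013), 385–400.

[10] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *Proceedings of the 46th ACM Symposium on Theory of Computing*, (2014), 624–633. arXiv:1305.1979.

[11] I. Dinur, The PCP theorem by gap amplification, *Journal of the ACM*, 54 (2007), Article 12.

[12] B. Freitas Paulo da Costa, R. Riva and R. Targino, Risk-budgeted mean-variance portfolios, preprint, (2026). arXiv:2612.29469.

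[13] D. Goldfarb and G. Iyengar, Robust portfolio selection problems, *Mathematics of Operations Research*, 28 (2003), 1–38.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[15] S. He, Z.-Q. Luo, J. Nie and S. Zhang, Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, *SIAM Journal on Optimization*, 19 (2008), 503–523.

[16] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bulletin of the American Mathematical Society*, 43 (2006), 439–561.

[17] Q. Li and Y. Q. Bai, Optimal trade-off portfolio selection between total risk and maximum relative marginal risk, *Optimization Methods & Software*, 31 (2016), 681–700.

[18] Y. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Transactions on Information Theory*, 56 (2010), 3491–3501.

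[19] H. M. Markowitz, Portfolio selection, *Journal of Finance*, 7 (1952), 77–91.

[20] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Mathematical Programming*, 86 (1999), 463–473.

[21] J. A. Tropp, Column subset selection, matrix factorization, and eigenvalue optimization, *Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms*, (2009), 978–986. arXiv:0806.4404.

[22] S. S. Zhu, D. Li and X. L. Sun, Portfolio selection with marginal risk control, *Journal of Computational Finance*, 14 (2010), 3–28.
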